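# Relative error analysis of a dithered Gram low-rank approximation (and why one inaccurate Gram matrix is enough)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gram low-rank approximation of $A\in\mathbb R^{m\times n}$ is $(A\bar W)\bar W^T$, where $\bar W$ holds leading eigenvectors of the computed matrix $A^TA$. In precision $u$, its error can stall at order $\sqrt u\,\|A\|$. We show that, after a random perturbation of the Gram matrix, the left factor $A\bar W$ is free of this limitation. Add to $A^TA$ a symmetric Gaussian matrix of any magnitude $\nu$, keep $k+p\le n/2$ eigenvectors with $p\ge2$, and project $A$ onto the range of $A\bar W$. We prove that the expected squared Frobenius error is at most $1+Ck_\nu/(p-1)$ times that of the best rank-$k$ approximation. Here $C$ is an absolute constant and $k_\nu=\sum_{i\le k}\min(1,\nu/\sigma_i^2)$ counts the singular values hidden by the noise. The bound has no additive term and needs no singular value gap. Our main tool is a sharp inequality: measured by the mean squared tangents of the principal angles, the leading eigenvectors of any symmetric matrix with Gaussian noise are never worse than a uniformly random subspace. Finally, suppose that the perturbation sufficiently dominates the rounding errors. Then, outside an event of small probability, the bound persists in floating-point arithmetic, up to a factor close to one and an error of order $u\|A\|$. This holds even if the Gram matrix is formed in a lower precision.

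**Key words.** low-rank approximation, Gram matrix, rounding error analysis, mixed precision, principal angles, Gaussian orthogonal ensemble

**AMS subject classifications.** 65F55, 65G50, 65F15, 60B20

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$, and let $\tau_k=(\sum_{i>k}\sigma_i^2)^{1/2}$ be the error of its best rank-$k$ approximation. The Gram low-rank approximation (LRA) forms $G=A^TA$, extracts leading eigenvectors $\bar W$ from its eigenvalue decomposition (EVD), and returns $(A\bar W)\bar W^T$. It is popular for very tall matrices, such as unfoldings of tensors.

Mary [12] proved that rounding errors in precision $u$ add at most a multiple of $\min(u\sigma_1/\sigma_k,\sqrt u)\|A\|$ to the truncation error. His analysis leaves a difficulty. Singular values below $\sqrt u\,\|A\|$ are lost when $G$ is rounded, and the iterative refinement proposed in [12] does not recover them. It therefore appears that one Gram matrix cannot deliver high accuracy, particularly if it is formed in low precision.

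The known remedies compute a better Gram matrix. One can form it in higher precision, as Carson, Ma, and Shao do [3]. One can also transform $A$ and form a new Gram matrix, as in repeated orthogonalization schemes [7, 17]. Chen and Yang [4] first precondition $A$ by means of a sketch, which takes a further product of cost $O(mn^2)$. When their large products use a lower precision, their bound on the squared error again has an additive term of the order of that precision.

This article shows that the inaccurate Gram matrix can be kept. We study Algorithm 1.1, which differs from Gram LRA in two respects: it adds a random matrix, or *dither*, to $G$, and it recomputes the right factor. The Gram matrix may be formed in a precision $u_G\ge u$. The remaining steps take $O(mn\ell+n^3)$ flops in the working precision $u$.

> **Algorithm 1.1** Dithered Gram low-rank approximation.
>
> **Input:** $A\in\mathbb R^{m\times n}$, a rank $\ell\le\min(m,n/2)$, a dither level $\eta>0$.
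> **Output:** an approximation $Q\bar Y^T$ of $A$ of rank at most $\ell$.
>
> 1. Form $G=A^TA$.
> 2. Draw a symmetric $N$ whose entries $N_{ij}$, $i\le j$, are independent centered Gaussians, of variance $\eta^2$ for $i<j$ and $2\eta^2$ for $i=j$.
> 3. Compute the EVD $G+N=W\Lambda W^T$, with $\lambda_1\ge\dots\ge\lambda_n$, and let $\bar W$ be the first $\ell$ columns of $W$.
> 4. Compute $\bar X=A\bar W$ and the orthonormal factor $Q\in\mathbb R^{m\times\ell}$ of its QR factorization.
> 5. Compute $\bar Y=A^TQ$.

The condition $\ell\le n/2$ can always be met by appending zero columns to $A$. Let $\nu=\eta\sqrt n$, which is the order of magnitude of $\|N\|_2$. Our main result, Theorem 4.2, states that for every $A$, every $\eta>0$, and $\ell=k+p$ with $p\ge2$, we have in exact arithmetic

$$
\mathbb E\|A-Q\bar Y^T\|^2\le\Big(1+\frac{Ck_\nu}{p-1}\Big)\tau_k^2,
\qquad
k_\nu=\sum_{i=1}^k\min\Big(1,\frac{\nu}{\sigma_i^2}\Big)\le k. \tag{1.1}
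$$

The noise thus puts no floor under the error. It only determines the oversampling $p$ that is needed. Theorem 5.1 carries (1.1) over to floating-point arithmetic when $\eta$ sufficiently dominates the rounding errors. Outside an event of small probability, the error then acquires an additive term of order $u\|A\|$, in place of $\sqrt{u_G}\|A\|$.

Bound (1.1) should be compared with the factor $1+k/(p-1)$ of Halko, Martinsson, and Tropp for a Gaussian test matrix [8, Thm. 10.5]. Up to the constant $C$, it replaces $k$ by the number of singular values that the Gram matrix fails to resolve. When $\sigma_{k+1}^2\ll\nu$, we also recover their constant. Test matrices that carry prior information have been analyzed when their columns are independent Gaussian vectors [2]. The eigenvectors of $G+N$ have no such structure.

Existing perturbation theory does not give (1.1) either. For Gaussian noise, it yields additive errors [6], or it is informative when eigenvalues or gaps are large compared with the noise [11, 14, 18]. We need to control the opposite regime, in which a wanted singular vector may be almost orthogonal to $\bar W$. Theorem 3.1 does so with the best possible constant. Random perturbations have been used to regularize other factorizations [1, 16], but there they are added to the input and so limit the backward error. Here they only affect the choice of a subspace.

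The article is organized as follows. Section 2 collects preliminaries and shows where a deterministic analysis stops. Section 3 proves the inequality on principal angles, and Section 4 deduces (1.1). Section 5 accounts for rounding errors, and Section 6 concludes.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The letter $C$ denotes absolute constants, and $c_{m,n}$ denotes constants that depend only on the dimensions. Both may change from line to line. For an event $\mathcal F$, we write $\mathbb E[\,\cdot\,;\mathcal F]$ for the expectation restricted to $\mathcal F$.

## 2. Technical preliminaries and an additive bound

### 2.1. Assumptions

Until Section 5, Algorithm 1.1 is run in exact arithmetic. Unless stated otherwise,

$$
k\ge1,\qquad p\ge2,\qquad \ell=k+p\le n/2 .
$$

We write $G=V\Sigma^2V^T$, $g_i=\sigma_i^2$, and $H=G+N$. A term of $k_\nu$ with $g_i=0$ counts as one. By rescaling $A$, we may take $\eta=1$ in the proofs of Sections 2 to 4, so that $\nu^2=n$.

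The matrix $N$ belongs to the Gaussian orthogonal ensemble. Its density is proportional to $\exp(-\|N\|^2/(4\eta^2))$. It satisfies $\mathbb E\lambda_{\max}(N)\le2\nu$ and $\mathbb P(\|N\|_2>(2+t)\nu)\le2e^{-nt^2/4}$ for $t>0$ [5, Thm. II.11]. Set $\xi=\max(1,\|N\|_2/\nu)$. The tail bound and the Cauchy–Schwarz inequality give

$$
\mathbb E\xi^4\le C,\qquad
\mathbb E[\xi^2;\xi>y]\le Ce^{-ny^2/72}\le\frac{C}{n^2y^4}\quad(y\ge3). \tag{2.1}
$$

We give the eigenvectors of $H$ independent random signs, which does not change their spans. Lebesgue measure on symmetric matrices is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\,d\Lambda\,dW$, where $dW$ is Haar measure. Hence, conditionally on $\Lambda$, the orthogonal matrix $O=V^TW$ has a density with respect to Haar measure proportional to

$$
\exp\big(\tfrac12\operatorname{tr}(DO\Lambda O^T)\big), \tag{2.2}
$$

where $D=\Sigma^2/\eta^2$.

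### 2.2. Principal angles

Let $\bar V$ be the first $k$ columns of $V$, write $W=[\bar W\ W_\perp]$, and partition

$$
O=\begin{bmatrix}O_{11}&O_{12}\\O_{21}&O_{22}\end{bmatrix},\qquad O_{11}=\bar V^T\bar W\in\mathbb R^{k\times\ell}.
$$

Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$ hold the principal angles between the ranges of $\bar V$ and $\bar W$. Their cosines are the singular values of $O_{11}$, which has rank $k$ almost surely. By the CS decomposition, $\|O_{12}\|=\|\sin\Theta\|$, and both $T=O_{21}O_{11}^\dagger$ and $O_{11}^\dagger O_{12}$ have norm $\|\tan\Theta\|$.

For every $Z\in\mathbb R^{\ell\times n}$ we have

$$
\|A-Q\bar Y^T\|\le\|A-A\bar WZ\|. \tag{2.3}
$$

We will use two left inverses of $\bar W$, namely

$$
Z_0=\bar W^T,\qquad Z_1=\bar W^T+O_{11}^\dagger\bar V^T(I-\bar W\bar W^T).
$$

For the second one,

$$
I-\bar WZ_1=(I-\bar WO_{11}^\dagger\bar V^T)(I-\bar W\bar W^T),\qquad
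V^T(I-\bar WO_{11}^\dagger\bar V^T)V=\begin{bmatrix}0&0\\-T&I\end{bmatrix},
$$

and $Z_1W=[I\ \ O_{11}^\dagger O_{12}]$. With $\Sigma_2=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)$, it follows that

$$
\|A-A\bar WZ_1\|^2\le\tau_k^2+\|\Sigma_2T\|^2,\qquad
\|Z_1\|_2^2\le1+\|\tan\Theta\|^2. \tag{2.4}
$$

The first inequality is a form of the structural bound [8, Thm. 9.1].

### 2.3. An additive bound

The choice $Z_0$ gives the usual Gram LRA. We need the following gap-free variant of the bound in [12]. Its proof is a quadratic residual argument of the kind used in [10].

**Lemma 2.1.** *For every realization of $N$,*

$$
\|A-A\bar WZ_0\|^2\le\tau_k^2+8\xi^2(g_{\ell+1}+\nu)k_\nu. \tag{2.5}
$$

*Proof.* Let $\mu=\xi\nu\ge\|N\|_2$ and $w=g_{\ell+1}+2\mu$. Partition

$$
W^TGW=\Lambda-W^TNW=\begin{bmatrix}G_1&B^T\\B&G_2\end{bmatrix},\qquad G_1\in\mathbb R^{\ell\times\ell},
$$

and let $\hat g_1\ge\dots\ge\hat g_\ell\ge0$ be the eigenvalues of $G_1$. Then $\|B\|_2\le\mu$, and Weyl's inequality gives $G_2\preceq wI$ and $g_i-\hat g_i\le2\mu$. We claim that

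$$
g_i-\hat g_i\le4w\min(1,\mu/g_i),\qquad i\le k.
$$

If $g_i\le2w$, this follows from $g_i-\hat g_i\le2\mu\le w$. If $g_i>2w$, we use

$$
W^TGW\preceq\operatorname{diag}\big(G_1+(2\mu^2/g_i)I,\ G_2+(g_i/2)I\big).
$$

The right-hand side has at least $i$ eigenvalues that are at least $g_i$, and none of them belongs to its second block. Hence $g_i-\hat g_i\le2\mu^2/g_i$, which proves the claim. Finally,

$$
\|A-A\bar WZ_0\|^2=\operatorname{tr}G-\operatorname{tr}G_1\le\tau_k^2+\sum_{i\le k}(g_i-\hat g_i)\le\tau_k^2+4w\xi k_\nu ,
$$

and $w\le2\xi(g_{\ell+1}+\nu)$. ∎

The term $\nu k_\nu$ in (2.5) is the counterpart of the $\sqrt u$ limit. Without a dither, recomputing the right factor does not remove this limit. Consider

$$
A=\operatorname{diag}\left(\begin{bmatrix}1&1\\0&a\end{bmatrix},\ bI_{n-2}\right),
$$

where $a$ and $b$ are powers of two, $u/8<a^2\le u/2$, and $b\ll a$. Since $1+a^2$ rounds to $1$, the computed Gram matrix has eigenvalues $2,b^2,\dots,b^2,0$. For any $\ell<n$, its exact leading eigenvectors give a matrix $A\bar W$ whose range lies in the span of $2e_1+ae_2,e_3,\dots,e_n$. The first column of $A$ is at distance at least $a/3$ from this span. The error is thus at least of order $\sqrt u$, although $\tau_2\le b\sqrt n$.

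## 3. A sharp bound on the principal angles

### 3.1. Analysis

In this subsection, $D$ and $\Lambda$ are arbitrary real diagonal matrices with nonincreasing diagonal entries $d_i$ and $\lambda_i$, and $O$ has density (2.2). We assume only that $p\ge2$ and $q=n-k-\ell\ge0$.

The key idea is to treat the cosines and the sines of the angles as independent variables in the density. We show that the factor by which the density differs from the Haar case increases with each cosine, and decreases when all the sines are scaled up together. An integration by parts then needs exactly these two facts.

*The density of the angles.* Let $c_i=\cos\theta_i$, $s_i=\sin\theta_i$, $t_i=\tan\theta_i$, and $x_i=s_i^2$. With $\mathsf C=\operatorname{diag}(c_i)$ and $\mathsf S=\operatorname{diag}(s_i)$, the CS decomposition reads $O=\operatorname{diag}(U_1,U_2)\,M\operatorname{diag}(U_3,U_4)^T$, where the $U_a$ are orthogonal and

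$$
M_{11}=[\mathsf C\ \ 0],\quad M_{12}=[-\mathsf S\ \ 0],\quad
M_{21}=\begin{bmatrix}\mathsf S&0\\0&I_p\\0&0\end{bmatrix},\quad
M_{22}=\begin{bmatrix}\mathsf C&0\\0&0\\0&I_q\end{bmatrix}.
$$

Under Haar measure, invariance allows us to take the $U_a$ Haar distributed and independent of each other and of $x$. The unordered $x_i$ are then the eigenvalues of a matrix beta variable. Their density on $(0,1)^k$ is proportional to [13, Thm. 3.3.4]

$$
J(x)=\prod_i x_i^{(q-1)/2}(1-x_i)^{(p-1)/2}\prod_{i<j}|x_i-x_j|.
$$

Adding a multiple of the identity to $D$ or $\Lambda$ does not change the law (2.2). Define positive semidefinite matrices $D_1,D_2,L_1,L_2$ by

$$
\begin{aligned}
\operatorname{diag}(D_1,-D_2)&=\operatorname{diag}(U_1,U_2)^T(D-d_{k+1}I)\operatorname{diag}(U_1,U_2),\\
\operatorname{diag}(L_1,-L_2)&=\operatorname{diag}(U_3,U_4)^T(\Lambda-\lambda_{\ell+1}I)\operatorname{diag}(U_3,U_4).
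\end{aligned}
$$

Up to an additive constant, the exponent in (2.2) is

$$
\Phi=\tfrac12(e_{11}+e_{22}-e_{12}-e_{21}),\qquad e_{ab}=\|D_a^{1/2}M_{ab}L_b^{1/2}\|^2 .
$$

This expression makes sense for all $c,s\in\mathbb R^k$. Let $F(c,s)$ be the Haar average of $e^\Phi$ over $U_1,\dots,U_4$. It is smooth and positive, and under (2.2) the density of $x$ is proportional to $J(x)F(c,s)$. Set

$$
\alpha_i=c_i\,\partial_{c_i}\log F,\qquad \beta_i=-s_i\,\partial_{s_i}\log F .
$$

*The cosines.* The function $e_{11}+e_{22}$ is convex in $c$, and $e_{12}+e_{21}$ does not depend on $c$. Hence $F$ is convex in $c$.

Let $R\in\mathbb R^{k\times k}$ and $R'\in\mathbb R^{(n-\ell)\times(n-\ell)}$ change the sign of the $i$th coordinate. Replacing $c_i$ by $-c_i$ turns $M_{11}$ into $RM_{11}$ and $M_{22}$ into $M_{22}R'$, while $M_{12}=RM_{12}R'$. The effect on $\Phi$ is therefore that of replacing $(D_1,L_2)$ by $(RD_1R,R'L_2R')$. This replacement preserves the Haar average, so $F$ is even in $c_i$. An even convex function is nondecreasing on the positive half-line, and so

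$$
\alpha_i\ge0,\qquad i=1,\dots,k. \tag{3.1}
$$

*The sines.* Differentiation gives $\beta_i=\mathbb E[b_i\mid x]$, where

$$
b_i=(M_{12}L_2M_{12}^TD_1)_{ii}+(L_1M_{21}^TD_2M_{21})_{ii}. \tag{3.2}
$$

Define the $\ell\times\ell$ matrices

$$
K_+=M_{11}^TD_1M_{11}\succeq0,\qquad K_-=M_{21}^TD_2M_{21}\succeq0,\qquad K=K_+-K_-,
$$

and let $P=\operatorname{diag}(I_k,0_p)$. Then $\sum_ib_i=e_{12}+\operatorname{tr}(L_1K_-P)$. The first term is nonnegative. The second need not be, but we now show that its mean is.

Condition on $x,U_1,U_2,U_4$. The density of $U_3$ is then proportional to $\exp(\frac12\operatorname{tr}(L_1K))$. The conditional mean $\bar L\succeq0$ of $L_1$ is invariant under conjugation by every orthogonal matrix that commutes with $K$. By considering reflections in the eigenspaces of $K$, we see that $\bar L$ commutes with all the spectral projectors of $K$. Let $\Pi$ be the projector associated with the negative eigenvalues of $K$. Then

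$$
\bar L\succeq\bar L\Pi\succeq0,\qquad \bar LK(I-\Pi)\succeq0\succeq\bar LK\Pi .
$$

These relations imply $\operatorname{tr}(\bar LK_-)\ge\operatorname{tr}(\bar L\Pi K_-)$ and $\operatorname{tr}(\bar LK(I-P))\ge\operatorname{tr}(\bar L\Pi K)$. Since $K_+(I-P)=0$, we obtain

$$
\begin{aligned}
\operatorname{tr}(\bar LK_-P)&=\operatorname{tr}(\bar LK_-)+\operatorname{tr}(\bar LK(I-P))\\
&\ge\operatorname{tr}(\bar L\Pi K_-)+\operatorname{tr}(\bar L\Pi K)=\operatorname{tr}(\bar L\Pi K_+)\ge0 .
\end{aligned}
$$

Consequently, for every $x$,

$$
\sum_{i=1}^k\beta_i\ge0. \tag{3.3}
$$

*Integration by parts.* Let $f=\|\tan\Theta\|^2=\sum_ix_i/(1-x_i)$. We take either $\phi_i=x_i$, or $\phi_i=f^{r-1}$ for an integer $r$ with $1\le r\le p/2$. In both cases $x_i\phi_iJF$ is absolutely continuous in $x_i$ and vanishes at $x_i=0$ and $x_i=1$. Its derivative is integrable on $(0,1)^k$, because all the endpoint exponents that occur are at least $-1/2$. The integral of this derivative is thus zero. Since $2x_i\partial_{x_i}\log F=-\beta_i-t_i^2\alpha_i$, summing over $i$ gives

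$$
\mathbb E\sum_i\Big[2\partial_{x_i}(x_i\phi_i)+\phi_i\Big(q-1-(p-1)t_i^2+\sum_{j\ne i}\frac{2x_i}{x_i-x_j}-\beta_i-t_i^2\alpha_i\Big)\Big]=0. \tag{3.4}
$$

Take $\phi_i=f^{r-1}$. We have

$$
\sum_i\sum_{j\ne i}\frac{2x_i}{x_i-x_j}=k(k-1),\qquad
\sum_ix_i\partial_{x_i}f=\sum_it_i^2(1+t_i^2)\le f(1+f),
$$

and $2k+k(q-1)+k(k-1)=k(n-\ell)$. By (3.1) and (3.3), identity (3.4) yields

$$
(p+1-2r)\,\mathbb Ef^r\le\big(k(n-\ell)+2r-2\big)\,\mathbb Ef^{r-1}. \tag{3.5}
$$

If $F$ is constant and $r=1$, this is an equality.

*The case $k+\ell>n$.* Suppose that $\ell<n<k+\ell$. Transpose $O$ and reverse the order of its rows and of its columns. The result has a density of the form (2.2), with $D$ and $\Lambda$ replaced by the reversals of $-\Lambda$ and $-D$. Take $k'=n-\ell$ and $\ell'=n-k$, so that $k'+\ell'<n$. The upper right block has the same singular values as before, so $f$ is unchanged. The quantities $p$ and $k(n-\ell)$ are unchanged as well. Hence (3.5) also holds in this case.

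### 3.2. Summary and discussion

Iterating (3.5) proves the following theorem.

**Theorem 3.1.** *Let $D$ and $\Lambda$ be real diagonal matrices with nonincreasing diagonals, and let $O$ have density (2.2) on the orthogonal group. Let $k\ge1$, $p\ge2$, and $\ell=k+p<n$. The principal angles between the span of the first $k$ coordinate vectors and the span of the first $\ell$ columns of $O$ satisfy*

$$
\mathbb E\|\tan\Theta\|^2\le\frac{k(n-\ell)}{p-1}, \tag{3.6}
$$

*with equality for Haar measure. More generally, for every integer $1\le r\le p/2$,*

$$
\mathbb E\|\tan\Theta\|^{2r}\le\prod_{j=1}^r\frac{k(n-\ell)+2j-2}{p+1-2j}.
$$

*In particular, these bounds hold for the angles between $k$ leading eigenvectors of any real symmetric matrix $G$ and the $\ell$ leading eigenvectors of $G+N$, for every $\eta>0$.*

The last assertion follows by conditioning on the eigenvalues, as in Subsection 2.1.

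Tangents are the relevant quantities here. The sines saturate at one as soon as an eigenvalue is hidden by the noise. The tangents still measure how well the corresponding direction can be recovered from the subspace, and they also govern subspace iteration started from it.

The theorem applies to sample principal components too. The sample covariance matrix of at least $n$ independent centered Gaussian vectors with nonsingular covariance has a Wishart density. Given its eigenvalues, its eigenvectors follow (2.2), where $D$ is a negative multiple of the diagonalized inverse covariance. Thus (3.6) holds for every population spectrum.

### 3.3. Discounting the resolved singular values

We return to the assumptions of Subsection 2.1. The other choice of $\phi_i$ in (3.4) replaces $k$ by $k_\nu$.

**Lemma 3.2.** *If $g_{k+1}\le\nu$, then $\mathbb E\|\tan\Theta\|^2\le Cnk_\nu/(p-1)$.*

*Proof.* Condition on $\Lambda$ and take $\phi_i=x_i$ in (3.4). We have $x_it_i^2=t_i^2-x_i$, $n=2k+p+q$, and $\sum_i\sum_{j\ne i}2x_i^2/(x_i-x_j)=2(k-1)\sum_ix_i$. Using (3.1) and averaging over $\Lambda$, we get

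$$
(p-1)\,\mathbb E\|\tan\Theta\|^2\le\mathbb E\sum_ix_i(n-b_i). \tag{3.7}
$$

Let $\omega=g_{k+1}+2\|N\|_2\le3\xi\nu$. By Weyl's inequality, $\|D_2\|_2\le\omega$ and $\|L_2\|_2\le\omega$. The matrix

$$
\operatorname{diag}(D_1,-D_2)M-M\operatorname{diag}(L_1,-L_2)
$$

is orthogonally equivalent to $(\lambda_{\ell+1}-g_{k+1})I-N$, and so has spectral norm at most $\omega$. Its off-diagonal blocks are $D_1M_{12}+M_{12}L_2$ and $-(D_2M_{21}+M_{21}L_1)$. Hence $\|D_1M_{12}\|_2\le2\omega$ and $\|M_{21}L_1\|_2\le2\omega$. By (3.2), $|b_i|\le4\omega^2\le36n\xi^2$.

Moreover, $\|GW_\perp\|_2\le\|HW_\perp\|_2+\|N\|_2\le\omega$. The $i$th column $v_i$ of $V$ therefore satisfies $\|W_\perp^Tv_i\|\le\min(1,\omega/g_i)$, so that $\sum_ix_i=\|O_{12}\|^2\le3\xi k_\nu$. The right-hand side of (3.7) is at most $111\,nk_\nu\,\mathbb E\xi^3$, and (2.1) concludes the proof. ∎

## 4. A relative error analysis

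### 4.1. Analysis

Combining (2.4) and (3.6) through $\|\Sigma_2T\|\le\sigma_{k+1}\|T\|$ already gives a bound with no additive term, but it can lose a factor of order $n$. To avoid this loss, we show that $T$ cannot align with the largest entries of $\Sigma_2$ when these are below the noise level.

**Lemma 4.1.** *Let $\Gamma\succeq0$ and $B$ be symmetric of order $r$, and let $w=\lambda_{\max}(B)-\lambda_{\min}(B)$. Let $U$ be orthogonal, with density proportional to $\exp(\frac12\operatorname{tr}(U^T\Gamma UB))$ with respect to Haar measure. If $w\|\Gamma\|_2<r$, then*

$$
\mathbb E\,U^T\Gamma U\preceq\frac{\operatorname{tr}\Gamma}{r-w\|\Gamma\|_2}\,I .
$$

*Proof.* We may assume that $B$ is diagonal. Let $S=U^T\Gamma U$. Changing the sign of a column of $U$ preserves the density, so $\mathbb ES$ is diagonal.

Rotate columns $i$ and $j$ of $U$. The derivative of $S_{ij}$ with respect to the angle is $S_{jj}-S_{ii}$, and that of the exponent is $(B_{ii}-B_{jj})S_{ij}$. By the invariance of Haar measure,

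$$
\mathbb E(S_{ii}-S_{jj})=(B_{ii}-B_{jj})\,\mathbb ES_{ij}^2 .
$$

Summing over $j$ gives $r\,\mathbb ES_{ii}-\operatorname{tr}\Gamma\le w\,\mathbb E(S^2)_{ii}\le w\|\Gamma\|_2\,\mathbb ES_{ii}$. ∎

Set $\gamma=g_{k+1}/\nu$ and $\gamma_0=1/144$. We first treat the case $\gamma\le\gamma_0$ and then reduce the general case to it.

*The tail is below the noise level.* If $\gamma=0$, then $Z_1$ gives a zero error by (2.4). Assume that $0<\gamma\le\gamma_0$. We work in the basis in which $V=I$. Let $H_{22}$ be the trailing block of $H$ of order $n-k$, and define the event

$$
\mathcal F=\Big\{\big(\lambda_{\max}(H_{22})-\lambda_{\min}(H_{22})\big)\,g_{k+1}\le6\sqrt\gamma\,(n-k)\Big\}.
$$

We choose $Z=Z_1$ on $\mathcal F$ and $Z=Z_0$ on its complement.

Condition on the orbit of $H$ under conjugation by the orthogonal matrices $\operatorname{diag}(I_k,U)$, and fix a representative $H^0$ of this orbit. Both $\mathcal F$ and $\|T\|$ depend only on the orbit, and $T=UT^0$, where $T^0$ corresponds to $H^0$. The density of $H$ is proportional to $\exp(-\|H\|^2/4+\operatorname{tr}(GH)/2)$. The conditional law of $U$ is therefore that of Lemma 4.1, with $\Gamma=\Sigma_2^2$ and $B=H^0_{22}$. Since $6\sqrt\gamma\le1/2$, we obtain

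$$
\mathbb E\big[\|\Sigma_2T\|^2;\mathcal F\big]\le\frac{\tau_k^2}{(1-6\sqrt\gamma)(n-k)}\,\mathbb E\|\tan\Theta\|^2. \tag{4.1}
$$

The eigenvalues of $H_{22}$ lie in an interval of length at most $g_{k+1}+2\|N\|_2\le3\xi\nu$. Outside $\mathcal F$ we thus have $3\xi\gamma n>3\sqrt\gamma\,n$, that is, $\xi>\gamma^{-1/2}\ge12$. By (2.5) and (2.1),

$$
\mathbb E\big[\|A-A\bar WZ_0\|^2-\tau_k^2;\mathcal F^c\big]\le C\nu k_\nu\frac{\gamma^2}{n^2}\le\frac{C\gamma k_\nu}{p-1}\,\tau_k^2, \tag{4.2}
$$

where we have used $\gamma\nu=g_{k+1}\le\tau_k^2$.

We now combine (2.4), (4.1), and (4.2), and bound $\mathbb E\|\tan\Theta\|^2$ by either Lemma 3.2 or Theorem 3.1. For an absolute constant $C_0\ge1$ and all $\gamma\le\gamma_0$, this gives

$$
\mathbb E\|A-A\bar WZ\|^2\le\Big(1+\frac{\min\big(C_0k_\nu,\ (1+C_0\sqrt\gamma)k\big)}{p-1}\Big)\tau_k^2. \tag{4.3}
$$

*The general case.* Let $\gamma>\gamma_0$, and set $\epsilon_0=\gamma_0/(4C_0)$.

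Suppose first that $\tau_k^2\ge\epsilon_0p\nu$. We choose $Z=Z_0$. Since $g_{\ell+1}\le\tau_k^2/p$ and $\nu\le\tau_k^2/(\epsilon_0p)$, Lemma 2.1 gives

$$
\mathbb E\|A-A\bar WZ\|^2\le\Big(1+\frac{Ck_\nu}{p}\Big)\tau_k^2 .
$$

Suppose next that $\tau_k^2<\epsilon_0p\nu$. Let $j$ be the number of indices $i>k$ with $g_i>\gamma_0\nu$. Then $j\gamma_0\nu\le\tau_k^2$, so $j<p/4\le(p-1)/2$. We split the same $\ell$ differently, as $k'=k+j$ and $p'=p-j$. These satisfy

$$
p'-1>\frac{p-1}2,\qquad g_{k'+1}\le\gamma_0\nu,\qquad k'_\nu\le k_\nu+j,\qquad\tau_{k'}^2\le\tau_k^2-j\gamma_0\nu .
$$

In particular $p'\ge2$, and (4.3) applies to $(k',p')$. With the corresponding $Z$,

$$
\mathbb E\|A-A\bar WZ\|^2\le\tau_k^2-j\gamma_0\nu+\frac{2C_0(k_\nu+j)}{p-1}\tau_k^2
\le\Big(1+\frac{2C_0k_\nu}{p-1}\Big)\tau_k^2 .
$$

The last step uses $2C_0\tau_k^2/(p-1)\le4C_0\epsilon_0\nu=\gamma_0\nu$.

When $\gamma>\gamma_0$ we have $k_\nu\le k\le12\sqrt\gamma\,k$. Hence (4.3) holds for every $\gamma$, with a larger constant.

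Finally, in all cases $Z$ is either $Z_0$ or the matrix $Z_1$ of one fixed splitting of $\ell$. By (2.4) and (3.6), $\mathbb E\|Z\|_2^2\le1+n^2/4\le n^2$.

### 4.2. Summary and discussion

Together with (2.3), the analysis proves our main result.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $A\in\mathbb R^{m\times n}$, $\eta>0$, $k\ge1$, $p\ge2$, and $\ell=k+p\le\min(m,n/2)$. Set $\nu=\eta\sqrt n$ and*

$$
\rho=\min\Big(Ck_\nu,\ \big(1+C\sigma_{k+1}/\sqrt\nu\big)k\Big).
$$

*In exact arithmetic, Algorithm 1.1 satisfies*

$$
\mathbb E\|A-Q\bar Y^T\|^2\le\Big(1+\frac{\rho}{p-1}\Big)\tau_k^2. \tag{4.4}
$$

*More precisely, there is a matrix $Z$, depending on $A$ and $N$, such that $Z\bar W=I$, $\mathbb E\|Z\|_2^2\le n^2$, and $\mathbb E\|A-A\bar WZ\|^2$ is at most the right-hand side of (4.4).*

The bound connects two classical methods. If $\sigma_k>0$ and $\eta\to0$, then $\rho\to0$ and we recover the error of the truncated SVD. If $\eta\to\infty$, then $\rho\to k$ and the range of $\bar W$ becomes uniformly random. For such a subspace, Epperly and Webber showed that the worst-case factor is exactly $\frac{n-\ell}{n-k}(1+\frac k{p-1})$; see [19, eq. (1.2)]. The leading coefficient of $k$ in $\rho$ therefore cannot be reduced.

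Between these limits, the oversampling is needed essentially for the unresolved singular values only. Suppose that $\sigma_{k-j}^2\ge k\nu$ for some $j<k$. Then $k_\nu\le j+1$, and $O((j+1)/\varepsilon)$ extra vectors give a factor $1+\varepsilon$ for any $0<\varepsilon\le1$. This holds however large $k$ is, and however small the last $j$ wanted singular values are.

The theorem also applies to tensors. Consider the TT-SVD of a tensor $\mathcal A$ of order $d$ [15]. At step $j$, apply Algorithm 1.1 with a fresh dither to the transpose of the current matrix $B_j$, padded if necessary. Use a rank $k_j+p_j$ that does not exceed the dimensions of $B_j$, with $p_j\ge2$, and take an orthonormalization of $\bar Y$ as the new core. The error of this step is at most $\|B_j^T-Q\bar Y^T\|$.

As in the proof of [15, Thm. 2.2], the squared errors of the steps add up, and the singular values of $B_j$ do not exceed those of the $j$th unfolding $A_j$ of $\mathcal A$. Applying (4.4) conditionally at each step gives, for arbitrary dither levels,

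$$
\mathbb E\|\mathcal A-\widehat{\mathcal A}\|^2\le\sum_{j=1}^{d-1}\Big(1+\frac{Ck_j}{p_j-1}\Big)\tau_{k_j}(A_j)^2 .
$$

## 5. Rounding errors and a Gram matrix in lower precision

### 5.1. Assumptions

We now let $\eta$ be general. The computed Gram matrix $\widehat G=G+\Delta G$ is symmetric and is fixed before $N$ is drawn. In precision $u_G$ it satisfies $\|\Delta G\|\le c_{m,n}u_G\|A\|^2$.

For the other steps we assume the standard bounds in precision $u$ for a backward stable symmetric eigensolver, for matrix products, and for Householder QR factorization [9].

* There is a symmetric $\Delta H$ with $\|\Delta H\|\le c_{m,n}u(\|\widehat G\|+\|N\|)$ such that the computed $\widehat W\in\mathbb R^{n\times\ell}$ is within $c_{m,n}u$ of $\ell$ orthonormal leading eigenvectors of $\widehat G+N+\Delta H$. This includes the rounding of $N$ and of the sum.
* The computed $\widehat Q$ is within $c_{m,n}u$ of a matrix $Q$ with orthonormal columns whose range contains that of $A\widehat W+\Delta X$, where $\|\Delta X\|\le c_{m,n}u\|A\|$.
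* The computed right factor satisfies $\|\widehat Y-A^T\widehat Q\|\le c_{m,n}u\|A\|$.

These three errors may depend on $N$ in any way. We make no probabilistic assumption on rounding errors.

Fix $0<\delta<1$. We require, for a sufficiently large $c_{m,n}$,

$$
\|\Delta G\|\le\delta\eta,\qquad c_{m,n}u\big(1+\|A\|^2/\eta\big)\le\delta^3. \tag{5.1}
$$

### 5.2. Analysis

*Errors made before the dither.* These errors barely change the law of the dithered matrix. This is the principle behind the Gaussian mechanism of differential privacy [6].

The laws of $\widehat G+N$ and $G+N$ are Gaussian with the same covariance, and their means are $\|\Delta G\|/(\sqrt2\eta)$ standard deviations apart. Their total variation distance is at most $\|\Delta G\|/(2\sqrt\pi\eta)\le\delta/3$. After enlarging the probability space, we can therefore find $N'$, distributed as $N$, such that

$$
\widehat G+N=G+N' \tag{5.2}
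$$

with probability at least $1-\delta/3$. From now on, $\bar W$, $\Lambda$, and the matrix $Z$ of Theorem 4.2 refer to $H=G+N'$.

*Errors made after the dither.* The joint density of the ordered eigenvalues and the eigenvectors of $H$ is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\exp(-\|H-G\|^2/(4\eta^2))$. It vanishes when two eigenvalues coincide. Integrating its derivative in the direction $\sum_{i\le\ell}\partial_{\lambda_i}$ gives

$$
\mathbb E\frac1{\lambda_\ell-\lambda_{\ell+1}}\le\mathbb E\sum_{i\le\ell<j}\frac1{\lambda_i-\lambda_j}
=\frac{\mathbb E\operatorname{tr}(\bar W^TN'\bar W)}{2\eta^2}\le\frac{n^{3/2}}\eta .
$$

By Markov's inequality, each of the bounds

$$
\frac1{\lambda_\ell-\lambda_{\ell+1}}\le\frac{6n^{3/2}}{\delta\eta},\qquad
\|Z\|_2^2\le\frac{6n^2}\delta,\qquad
\|N'\|^2\le\frac{6n(n+1)\eta^2}\delta
$$

fails with probability at most $\delta/6$. Let $\mathcal E$ be the event on which they all hold together with (5.2). Then $\mathbb P(\mathcal E)\ge1-\delta$.

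On $\mathcal E$ we have $\|\Delta H\|\le c_{m,n}u\,\delta^{-1/2}(\|A\|^2+\eta)$. By the Davis–Kahan theorem in the form [20, Thm. 2], there is an orthogonal $U$ such that $W'=\widehat WU$ satisfies

$$
\|W'-\bar W\|\le\frac{2^{3/2}\|\Delta H\|}{\lambda_\ell-\lambda_{\ell+1}}+c_{m,n}u .
$$

Hence, by (5.1),

$$
\|W'-\bar W\|\,\|Z\|_2\le c_{m,n}u\,\delta^{-2}\big(1+\|A\|^2/\eta\big)\le\delta/2 .
$$

The matrix $ZW'=I+Z(W'-\bar W)$ is thus invertible, and $Z'=(ZW')^{-1}Z$ satisfies $\|Z'\|_2\le2\|Z\|_2$.

The error in the eigenvectors can be much larger than $u$, but it only multiplies the residual $R=A-A\bar WZ$. Indeed, $Z(I-W'Z')=0$ and $R\bar W=0$, so that

$$
A-AW'Z'=R(I-W'Z')=R-R(W'-\bar W)Z'.
$$

The norm of this matrix is at most $(1+\delta)\|R\|$. The columns of $AW'Z'+\Delta X\,UZ'$ lie in the range of $Q$. On $\mathcal E$, we conclude that

$$
\|A-\widehat Q\widehat Y^T\|\le\|A-QQ^TA\|+c_{m,n}u\|A\|
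\le(1+\delta)\|R\|+c_{m,n}u\,(1+\|Z\|_2)\|A\| .
$$

### 5.3. Summary and discussion

Minkowski's inequality and Theorem 4.2 now give the following result.

**Theorem 5.1.** *Let $A$, $\eta$, $k$, $p$, and $\rho$ be as in Theorem 4.2. Let Algorithm 1.1 be run under the assumptions of Subsection 5.1, including (5.1). There is an event $\mathcal E$ of probability at least $1-\delta$, possibly on an enlarged probability space, such that*

$$
\Big(\mathbb E\big[\|A-\widehat Q\widehat Y^T\|^2;\mathcal E\big]\Big)^{1/2}
\le(1+\delta)\Big(1+\frac\rho{p-1}\Big)^{1/2}\tau_k+c_{m,n}u\|A\|. \tag{5.3}
$$

If $c_{m,n}u\le\delta^3$, condition (5.1) is met by a dither level of the form $\eta=c_{m,n}\delta^{-3}u_G\|A\|^2$. The precision $u_G$ then enters (5.3) only through $\rho$, which never exceeds $Ck$. The attainable accuracy is set by the precision of the other steps.

In particular, on $\mathcal E$ a matrix of rank $k$ is reproduced with a root mean square error of order $u\|A\|$, whatever its condition number and whatever $u_G$. The example of Subsection 2.3 shows that a bound such as (5.3) can fail without the dither.

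## 6. Conclusion

We have shown that the $\sqrt u$ limit of Gram LRA can be removed without computing a better Gram matrix. It suffices to dither the Gram matrix, keep some extra eigenvectors, and recompute the right factor. The error is then bounded relative to the optimal one, and the precision of the Gram matrix governs only the amount of oversampling. The underlying reason is Theorem 3.1, which holds for every spectrum and every noise level.

Our error bounds are mean square bounds, and they compare an approximation of rank $k+p$ with the best one of rank $k$. We have not optimized the constants $C$ and $c_{m,n}$, and we report no numerical experiments, so the dither level to use in practice remains to be determined. We also leave open whether (4.4) holds with $\rho=k$ at every noise level, and whether stochastic rounding of the Gram matrix can replace the Gaussian dither.

## References

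[1] J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, *Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time*, Found. Comput. Math., 23 (2023), pp. 1959–2047.

[2] N. Boullé and A. Townsend, *A generalization of the randomized singular value decomposition*, in International Conference on Learning Representations, 2022.

[3] E. Carson, Y. Ma, and M. Shao, *Mixed precision thin SVD algorithms based on the Gram matrix*, arXiv:2603.11953, 2026.

[4] Y. Chen and Y. Yang, *Fast HOSVD via randomized preconditioning and mixed precision*, arXiv:2611.21049, 2026.

[5] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[6] C. Dwork, K. Talwar, A. Thakurta, and L. Zhang, *Analyze Gauss: optimal bounds for privacy-preserving principal component analysis*, in Proc. 46th ACM Symposium on Theory of Computing, 2014, pp. 11–20.

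[7] T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto, and Y. Yanagisawa, *Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices*, SIAM J. Sci. Comput., 42 (2020), pp. A477–A503.

[8] N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[9] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[10] C.-K. Li and R.-C. Li, *A note on eigenvalues of perturbed Hermitian matrices*, Linear Algebra Appl., 395 (2005), pp. 183–190.

[11] O. Mangoubi and N. K. Vishnoi, *Private low-rank approximation for covariance matrices, Dyson Brownian motion, and eigenvalue-gap bounds for Gaussian perturbations*, arXiv:2502.07657, 2025.

[12] T. Mary, *Error analysis of the Gram low-rank approximation (and why it is not as unstable as one may think)*, preprint, version of April 20, 2024.

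[13] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

[14] S. O'Rourke, V. Vu, and K. Wang, *Matrices with Gaussian noise: optimal estimates for singular subspace perturbation*, arXiv:1803.00679.

[15] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011), pp. 2295–2317.

[16] A. Sankar, D. A. Spielman, and S.-H. Teng, *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 446–476.

[17] A. Stathopoulos and K. Wu, *A block orthogonalization procedure with constant synchronization requirements*, SIAM J. Sci. Comput., 23 (2002), pp. 2165–2182.

[18] P. Tran and V. Vu, *Davis–Kahan theorem under a moderate gap condition*, arXiv:2510.22393, 2025.

[19] Y. Yang, *When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective*, arXiv:2611.40805, 2026.

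[20] Y. Yu, T. Wang, and R. J. Samworth, *A useful variant of the Davis–Kahan theorem for statisticians*, Biometrika, 102 (2015), pp. 315–323.
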